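\documentclass{amsart}
\usepackage{amssymb}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sph}{\mathbb{S}^{N-1}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\osc}{osc}

\begin{document}

\title[$N$-vector models on graphs of small resistance]{Classical $N$-vector models on graphs of small resistance: alignment, a Brascamp--Lieb inequality and the law of the total spin}
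\author{Claude}
\date{Autonomous unpublished manuscript}

\subjclass[2020]{Primary 60F05; Secondary 60K35, 82B20}
\keywords{Classical $N$-vector model, Total spin, Effective resistance, Brascamp--Lieb inequality, Wasserstein distance, Kac interaction}

\begin{abstract}
We study the classical $N$-vector model, $N\ge2$, on an arbitrary weighted graph with $n$ vertices whose effective resistances are at most $c(N)/\log n$. Under this assumption alone, and without reflection positivity, we prove three statements. All spins are aligned with high probability. Rotation-invariant observables satisfy a Brascamp--Lieb inequality, up to an exponentially small term. The centered squared length of the total spin is close in Wasserstein distance to an explicit weighted sum of chi-square variables. The method is then applied to the Yukawa--Kac interaction of range $R$ on a torus of even side $L$, at every fixed inverse temperature $\beta>N$. In dimension three, for $R\gg\sqrt{\log L}$, the mean-field central limit theorem holds exactly when $R\gg L^{1/4}$. For $\sqrt{\log L}\ll R\ll L^{1/4}$ it is replaced by the non-Gaussian law predicted by G\"ockeler and Leutwyler.
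\end{abstract}

\maketitle

\section{Introduction and the main result}\label{sec.intro}

The classical $N$-vector model attaches a spin $\sigma_x\in\Sph$ to each of $n$ sites and favors parallel spins. For $N\ge2$ it is the basic example of a system with a continuous symmetry. Its order parameter is the length of the total spin $S=\sum_x\sigma_x$. Background can be found in Friedli and Velenik \cite{FV}.

The fluctuations of $|S|$ are well understood in the mean-field model, whose density is proportional to $\exp(\beta|S|^2/(2n))$. Let $f=I_{N/2}/I_{N/2-1}$ be the ratio of modified Bessel functions. For $\beta>N$, the equation $b=\beta f(b)$ has a unique positive solution, and $0<\beta f'(b)<1$. Put
\begin{equation}\label{def.W}
W_n=\sqrt n\left(\frac{\beta^2|S|^2}{n^2b^2}-1\right),\qquad B^2=\frac{4\beta^2f'(b)}{b^2(1-\beta f'(b))},
\end{equation}
and let $Z$ be a standard normal random variable. Using exchangeable pairs, Kirkpatrick and Meckes \cite{KM} (for $N=3$) and Kirkpatrick and Nawaz \cite{KN} showed that $W_n/B$ converges in law to $Z$. The rate $n^{-1/2}$ is due to Shao and Zhang \cite{SZ} (for $N=3$) and to Th\`anh and Tu \cite{TT19}. The latter authors later obtained a non-uniform bound.

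\begin{theorem}[Th\`anh and Tu {\cite[Theorem 3.1]{TT25}}]\label{thm.TT}
In the mean-field model with $\beta>N\ge2$, for all $p\ge1$ and $z\in\R$,
\[|\PP(W_n/B\le z)-\PP(Z\le z)|\le\frac{C(N,\beta,p)}{(1+|z|)^p\sqrt n}.\]
\end{theorem}

It is natural to ask how much of this picture survives when the interaction has a geometry. On the complete graph, the only cheap deformation of an ordered configuration is a global rotation, which does not change $|S|$. On other graphs, slowly varying rotations are also cheap, and they shorten $S$. Spin-wave theory predicts that they make $|S|$ non-Gaussian in low dimensions; see G\"ockeler and Leutwyler \cite{GL} and Bramwell et al. \cite{Bram}.

For $N\ge3$ there are two obstacles to a proof. First, the proofs of order use a special geometry, through reflection positivity \cite{FSS} or through Ba{\l}aban's renormalization group on $\mathbb Z^d$ \cite{Bal}. Second, the model is not a convex perturbation of a Gaussian field, even when all spins are close to each other. The curvature of the sphere adds a negative term to the Hessian of the energy, and this term overwhelms the small eigenvalues of the Laplacian. We overcome both obstacles on every graph of small resistance.

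Let $V$ be a set of $n\ge2$ vertices, and let $K_{xy}=K_{yx}\ge0$ be couplings that make $V$ a connected graph. The temperature is included in $K$. For a scalar or vector function $g$ on $V$, write
\[\cE(g)=\sum_{\{x,y\}}K_{xy}|g_x-g_y|^2=\langle g,\Delta g\rangle .\]
The $N$-vector model is the probability measure on $(\Sph)^V$ given by
\begin{equation}\label{def.model}
d\PP\propto\exp\Big(\sum_{\{x,y\}}K_{xy}\langle\sigma_x,\sigma_y\rangle\Big)\prod_xd\sigma_x\propto e^{-\cE(\sigma)/2}\prod_xd\sigma_x.
\end{equation}
Let $\eps$ be the largest effective resistance between two vertices. Equivalently, $\eps$ is the best constant in
\begin{equation}\label{def.eps}
|g_x-g_y|^2\le\eps\,\cE(g).
\end{equation}
Let $\lambda_1\le\dots\le\lambda_{n-1}$ be the nonzero eigenvalues of $\Delta$, and let $G$ be its pseudo-inverse. With independent chi-square variables $\chi_k^2$ of $N-1$ degrees of freedom, define
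\[Y=\sum_{k=1}^{n-1}\frac{N-1-\chi_k^2}{\lambda_k},\qquad s^2=\sum_{k=1}^{n-1}\frac1{\lambda_k^2}.\]
For a smooth observable $F$, set
\[\Gamma(F)=\sum_{i<j}\sum_{x,y}G_{xy}\,(\mathcal D^{ij}_xF)(\mathcal D^{ij}_yF),\qquad \mathcal D_x^{ij}=\sigma_x^i\frac{\partial}{\partial\sigma_x^j}-\sigma_x^j\frac{\partial}{\partial\sigma_x^i}.\]
We call $F$ \emph{invariant} if it is unchanged when the same orthogonal matrix is applied to all spins. Finally, $d_W$ is the Wasserstein distance, that is, the $L^1$ distance between distribution functions. Our main result is as follows.

\begin{theorem}\label{thm.main}
For every $N\ge2$ there are positive constants $c_0,c,C$, depending only on $N$, such that the following statements hold on every weighted graph with $\eps\log n\le c_0$.
\begin{enumerate}
\item[(i)] For every $t>0$,
\[\PP\Big(\max_x\Big|\sigma_x-\frac S{|S|}\Big|>t\Big)\le Cn\,e^{-ct^2/\eps}.\]
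\item[(ii)] For every smooth invariant $F$,
\[\Var F\le C\,\E\Gamma(F)+e^{-c/\eps}(\osc F)^2.\]
\item[(iii)] We have
\[d_W\left(\frac{|S|^2-\E|S|^2}{ns},\ \frac Ys\right)\le C\eps\log\frac n\eps .\]
\end{enumerate}
In particular, along any sequence of graphs with $\eps\log n\to0$, the variable $(|S|^2-\E|S|^2)/(ns)$ converges in law to $\sqrt{2(N-1)}\,Z$ if and only if $\lambda_1s\to\infty$.
\end{theorem}

No symmetry, degree bound or expansion is assumed. The factor $\log n$ in the hypothesis is needed for all spins to align, and the last term in (ii) cannot be dropped in general (Remark \ref{rem.sharp}).

We give two applications on the torus of side $L$. For nearest-neighbor couplings in dimension $d\ge3$, the hypothesis holds when $\beta\ge C\log L$. For $\beta\gg\log L$ we obtain the G\"ockeler--Leutwyler law if $d=3$ and a normal law if $d\ge4$. The nearest-neighbor model at a fixed temperature is not covered. The second application is at a fixed temperature, anywhere in the range $\beta>N$ of Theorem \ref{thm.TT}. It concerns a Kac interaction whose range $R$ grows fast enough with $L$. For $d\le3$ we show that the mean-field limit $BZ$ breaks down at $R\asymp L^{1-d/4}$, and we identify the limit at and below this scale.

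The closest earlier results are the following. Han \cite{Han} proved Gaussian domination on a given graph below a temperature that depends on the graph. For $N=2$, order on $\mathbb Z^d$, $d\ge3$, can be proved without reflection positivity; see Garban and Spencer \cite{GS} and the references there. Newman and Wu \cite{NW} obtained Gaussian limits for the lattice $XY$ model when the temperature tends to zero with the mesh. Dario and Wu \cite{DW1,DW2} studied the transverse and longitudinal two-point functions of the Villain model at fixed low temperature. For general $N$, Giuliani and Ott \cite{GO} justified the low-temperature series on $\mathbb Z^d$, and Bleher and Major \cite{BM} found non-Gaussian longitudinal fluctuations in Dyson's hierarchical model. We know of no earlier version of Theorem \ref{thm.main} for general graphs, and no earlier proof of the Kac crossover.

The proof has two steps. We first fold the sphere into a small cap by finitely many reflections, and show that the entropy lost in folding is much smaller than the energy of the structure being folded. This step uses Wolff's embedded Ising model \cite{Wolff}, whose reflections were used as a proof technique in \cite{CP}, and a variant of Karger's contraction process \cite{Karger}. We then show that, inside the cap, the transverse components of the whole configuration behave as $N-1$ nearly independent blocks. As in \cite{GO}, each block is an $XY$ model given the others. We verify a Dobrushin condition between the blocks in the supremum norm, and pass to a variance inequality as in Wu \cite{Wu}.

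The letters $c,C$ denote positive constants, not necessarily the same at each occurrence, which never depend on the graph. We write $\|g\|=\max_x|g_x|$, $|g|^2=\sum_x|g_x|^2$, $\bar g=n^{-1}\sum_xg_x$ and $\osc F=\sup F-\inf F$. We read $\log n$ as $1$ when $n=2$.

Section \ref{sec.proof} states four lemmas and derives Theorem \ref{thm.main} from them. Section \ref{sec.appl} contains the applications. The lemmas are proved in Appendix \ref{sec.app}.

\section{Proof of main result}\label{sec.proof}

The first lemma is the outcome of the folding argument.

\begin{lemma}\label{lem.fold}
For every $t>0$ there is $c=c(N,t)>0$ such that, if $\eps\log n\le c$, the model \eqref{def.model} satisfies
\[\PP\big(\max_{x,y}|\sigma_x-\sigma_y|>t\big)\le e^{-c/\eps}.\]
\end{lemma}

The other lemmas will also be needed for spins of variable length. We therefore consider a field $\phi\in(\R^N)^V$ with law $\PP$ proportional to $e^{-\cE(\phi)/2}\prod_x\mathfrak m(d\phi_x)$, in two cases.
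\begin{itemize}
\item In the \emph{hard case}, $\mathfrak m$ is uniform on $\Sph$, so that $\phi=\sigma$.
\item In the \emph{soft case}, $\mathfrak m(dz)=e^{-U(|z|)}dz$, where $U$ is smooth and grows quadratically, $U'(1)=0$ and $u:=U''(1)>0$. Constants may then depend on $U$.
\end{itemize}
Given a parameter $\eta>0$, we use the notation
\[
\begin{array}{lllll}
\text{hard case:}&\cI=\{2,\dots,N\},&\kappa=\eps,&\gamma=\eta^2,&s_*=s;\\
\text{soft case:}&\cI=\{1,\dots,N\},&\kappa=\eps+1/n,&\gamma=\eta,&s_*=s+\sqrt n.
\end{array}
\]
Lemmas \ref{lem.block}--\ref{lem.limit} assume that
\begin{equation}\label{standing}
C_0\sqrt{\kappa\log(n/\kappa)}\le\eta\le\eta_0\quad\text{and}\quad\kappa\le\eta^2,
\end{equation}
where the constant $C_0$ is large and the constant $\eta_0$ is small.

Let $\PP^*$ be the law of $\phi$ given $\bar\phi/|\bar\phi|=e_1$. It is obtained by applying an orthogonal matrix chosen uniformly among those that take $\bar\phi/|\bar\phi|$ to $e_1$. Invariant observables have the same law under $\PP$ and $\PP^*$. A configuration with all $\phi_x^1>0$ is determined by its \emph{blocks} $X^a\in\R^V$, $a\in\cI$, where
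\[X^1_x=|\phi_x|-1,\qquad X^a_x=\phi^a_x\quad(a\ge2).\]
Let $\psi(t)=\min\{1,(2-2t/\eta)_+\}$, and define a probability measure $\nu$ by
\[d\nu\propto\psi_*\,|\bar\phi|^{2-N}\,d\PP^*,\qquad\psi_*=\mathbf 1\big(\min_x\phi_x^1>0\big)\prod_{a\in\cI}\psi(\|X^a\|).\]
We write $\E_a$ and $\Var_a$ for the conditional mean and variance under $\nu$ given all blocks except $X^a$.

Note that $\psi_*=1$ if $\|\phi-e_1\|\le\eta/2$, and that $|\bar\phi|=1+O(\gamma)$ if $\psi_*>0$. Put $p=\PP^*(\psi_*<1)$. The normalization of $\psi_*\PP^*$ is within total variation distance $p$ of $\PP^*$, and it has density $1+O(\gamma)$ with respect to $\nu$. Hence, for bounded $F$,
\begin{gather}
\E^*|F|\le2\E_\nu|F|+p\sup|F|,\label{transfer1}\\
d_W\big(\PP^*\circ F^{-1},\nu\circ F^{-1}\big)\le C\gamma\sqrt{\Var_\nu F}+p\osc F.\label{transfer2}
\end{gather}

\begin{lemma}\label{lem.block}
In the hard case, for $a\in\cI$, $t>0$ and smooth invariant $F$,
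\[\nu(\|X^a\|>t)\le Cne^{-ct^2/\eps},\qquad(1-p)\,\E_\nu\Var_aF\le C\,\E\Gamma(F).\]
\end{lemma}

The next lemma replaces convexity. Its constants do not depend on $n$, although each block has $n$ coordinates with long-range correlations.

\begin{lemma}\label{lem.weak}
For every $F\in L^2(\nu)$,
\begin{equation}\label{tensor}
\Var_\nu F\le4N\sum_{a\in\cI}\E_\nu\Var_aF.
\end{equation}
If $F$ is a function of $X^a$ alone, then
\begin{equation}\label{maxcor}
\Var_\nu(\E_aF)\le C\gamma^2\Var_\nu F.
\end{equation}
\end{lemma}

\begin{lemma}\label{lem.limit}
Let $h$ be a smooth function, with $h\equiv1$ in the hard case, and let $M=\sum_xh(|\phi_x|)\phi_x^1/|\phi_x|$. Under $\nu$ we have $\Var_\nu M\le Cs_*^2$ and
\[d_W\Big(M-\E_\nu M,\ h'(1)\sqrt{n/u}\,Z+\tfrac12h(1)Y\Big)\le C\gamma s_*.\]
Here $Z$ and $Y$ are independent, $C$ may depend on $h$, and the term with $Z$ is absent in the hard case.
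\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm.main}]
We are in the hard case. First take $\eta=\eta_0$, so that \eqref{standing} holds if $c_0$ is small. If all $|\sigma_x-\sigma_y|\le\eta_0/4$, then $\|\sigma-S/|S|\|\le\eta_0/2$. Lemma \ref{lem.fold} therefore gives $p\le e^{-c/\eps}\le1/2$.

Under $\nu$ we have $\|\sigma-e_1\|\le C\max_a\|X^a\|$. By \eqref{transfer1} and Lemma \ref{lem.block}, the probability in (i) is at most $Cne^{-ct^2/\eps}+e^{-c/\eps}$. Since only $t\le2$ matters, (i) follows.

Next, apply \eqref{transfer1} to $(F-\E_\nu F)^2$. This gives $\Var F\le2\Var_\nu F+p(\osc F)^2$. Together with \eqref{tensor} and Lemma \ref{lem.block}, it proves (ii).

For (iii), take $\eta=C_1\sqrt{\eps\log(n/\eps)}$. By (i), we can choose $C_1\ge C_0$ so that $p\le(\eps/n)^2$. After decreasing $c_0$, we again have \eqref{standing}. Under $\PP^*$, the variable $M$ of Lemma \ref{lem.limit} equals $|S|$. Put $m=\E_\nu M$ and $F=(M^2-m^2)/n$. Under $\nu$,
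\[F=2(M-m)(1+O(\gamma)).\]
Thus $\E_\nu F^2\le Cs^2$, and $d_W(F,Y)\le C\gamma s$ under $\nu$. Since $\eps\le2/\lambda_1\le2s$, we also have $p\osc F\le pn\le C\gamma s$. By \eqref{transfer2}, $d_W(F,Y)\le C\gamma s$ under $\PP^*$. As $\E Y=0$, centering $F$ at most doubles this distance. This proves (iii).

It remains to decide when $Y/s$ is asymptotically normal. The weights $w_k=1/(\lambda_ks)$ satisfy $\sum_kw_k^2=1$. If $w_1\to0$, Lyapunov's theorem applies. Conversely, $Y/s$ has bounded fourth moments and third moment $-8(N-1)\sum_kw_k^3$. A normal limit therefore forces $w_1\to0$.
\end{proof}

\section{Applications}\label{sec.appl}

In this section $V=(\mathbb Z/L\mathbb Z)^d$ with $d$ fixed and $L\ge3$, so $n=L^d$. Suppose that nearest neighbors have coupling $J$ and all other couplings vanish. The nonzero eigenvalues of $\Delta$ are then
\[4J\sum_{j=1}^d\sin^2(\pi k_j/L)\asymp J|k|^2/L^2,\qquad k\in\mathbb Z^d\cap(-L/2,L/2]^d,\ k\ne0.\]
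Let $\ell_1(L)=L$, $\ell_2(L)=\log L$, and $\ell_d(L)=1$ for $d\ge3$. Since $\eps\le4G_{xx}=4n^{-1}\operatorname{Tr}G$, summing over these $k$ gives
\begin{equation}\label{torus}
\eps\le\frac{C\ell_d(L)}J,\qquad s^2\asymp\frac{L^4}{J^2}\sum_k|k|^{-4}.
\end{equation}
The last sum stays bounded exactly when $d\le3$. In that case, dominated convergence of the weights in $\ell^2$ yields, as $L\to\infty$,
\begin{equation}\label{def.Yd}
\frac{J}{L^2}\,Y\longrightarrow\mathcal Y_d:=\sum_{k\in\mathbb Z^d\setminus\{0\}}\frac{N-1-\chi_k^2}{4\pi^2|k|^2}\quad\text{in law}.
\end{equation}
The variable $\mathcal Y_d$ has a negative third moment, so it is not Gaussian. It is minus the integrated Wick square of an $(N-1)$-component Gaussian free field on the unit torus. For $d=3$ it is, up to scale, the law predicted in \cite{GL}.

\subsection{Nearest-neighbor models}

\begin{theorem}\label{thm.nn}
Let $N\ge2$, and consider \eqref{def.model} on the torus with nearest-neighbor coupling $\beta=\beta_L$. Suppose that $L\to\infty$ and $\beta/(\ell_d(L)\log L)\to\infty$. Then, in law,
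\[\frac{\beta}{L^{d+2}}\big(|S|^2-\E|S|^2\big)\to\mathcal Y_d\quad\text{if }d\le3,\qquad\frac{|S|^2-\E|S|^2}{ns\sqrt{2(N-1)}}\to Z\quad\text{if }d\ge4.\]
\end{theorem}

\begin{proof}
By \eqref{torus}, $\eps\log n\to0$. If $d\le3$, then $s\asymp L^2/\beta$, and we combine Theorem \ref{thm.main}(iii) with \eqref{def.Yd}. If $d\ge4$, then $\lambda_1s\to\infty$.
\end{proof}

\subsection{Kac interactions}

Now take $J=R^2$ and $A=(\mathrm{Id}+\Delta)^{-1}$. This symmetric stochastic matrix is the lattice Yukawa kernel of range $R$. For $d=1$ it is the periodized exponential kernel of Kac. Consider the $N$-vector model
\begin{equation}\label{def.kac}
d\PP\propto\exp\Big(\frac\beta2\sum_{x,y}A_{xy}\langle\sigma_x,\sigma_y\rangle\Big)\prod_xd\sigma_x.
\end{equation}
As $R\to\infty$ with $L$ fixed, $A_{xy}\to1/n$ and we recover the model of Theorem \ref{thm.TT}. Here $\beta$ is fixed, so individual spins are not aligned. The quantities $\eps$, $s$ and $Y$ refer to $\Delta$, that is, to nearest-neighbor couplings $R^2$.

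\begin{theorem}\label{thm.kac}
Let $\beta>N\ge2$, let $L\ge4$ be even, and let $W_n$ and $B$ be as in \eqref{def.W}. There are $c,C>0$, depending only on $N$ and $\beta$, such that if $\tau:=(\eps+1/n)\log n\le c$, then the model \eqref{def.kac} satisfies
\begin{equation}\label{kac.bound}
d_W\Big(W_n-\E W_n,\ BZ+\frac{\beta}{b^2\sqrt n}\,Y\Big)\le C\Big(1+\frac s{\sqrt n}\Big)\sqrt\tau,
\end{equation}
with $Z$ and $Y$ independent. In particular, suppose that $L\to\infty$ through even values and $R^2/(\ell_d(L)\log L)\to\infty$, and put $\zeta_L=L^{2-d/2}/R^2$. Then the following limits hold in law.
\begin{enumerate}
\item[(i)] If $d\ge4$, then $W_n-\E W_n\to BZ$.
\item[(ii)] If $d\le3$ and $\zeta_L\to\zeta\in[0,\infty)$, then $W_n-\E W_n\to BZ+\zeta\beta b^{-2}\mathcal Y_d$.
\item[(iii)] If $d\le3$ and $\zeta_L\to\infty$, then $(W_n-\E W_n)/\zeta_L\to\beta b^{-2}\mathcal Y_d$.
\end{enumerate}
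\end{theorem}

\begin{proof}
We use the Hubbard--Stratonovich transformation. Give $(\sigma,\phi)$ the joint density proportional to
\[\exp\Big(-\frac{b^2}{2\beta}\langle\phi,(\mathrm{Id}+\Delta)\phi\rangle+b\sum_x\langle\phi_x,\sigma_x\rangle\Big).\]
Then $\sigma$ has law \eqref{def.kac}. Given $\sigma$, the field $b\phi$ is Gaussian with mean $\beta A\sigma$ and covariance $\beta A$ in each component. Hence
\begin{equation}\label{HS}
\E|nb\bar\phi-\beta S|^2=N\beta n.
\end{equation}
The law of $\phi$ belongs to the soft case, with couplings $b^2R^2/\beta$ and
\[U(t)=\frac{b^2t^2}{2\beta}-\log\int_{\Sph}e^{btz^1}dz,\qquad U'(t)=\frac{b^2t}\beta-bf(bt),\qquad u=\frac{b^2(1-\beta f'(b))}\beta.\]
The change of couplings multiplies $\eps$, $s$ and $Y$ by $\beta/b^2$. Since $f'(0)=1/N>1/\beta$ and $f<1$, we have $U(t)-U(1)\asymp(t-1)^2$ on $[0,\infty)$. Also, $z\mapsto U(|z|)$ has a bounded Hessian on $\R^N$.

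We first bound $p$. This is the only place where reflection positivity is used. On an even torus with nearest-neighbor couplings, Gaussian domination \cite{FSS} states that
\[\E e^{\langle g,\phi\rangle}\le\exp\Big(\frac{\beta}{2b^2}\langle g,Gg\rangle\Big)\qquad\text{whenever }\bar g=0.\]
Thus $\PP(\|\phi-\bar\phi\|>t)\le Cne^{-ct^2/\eps}$. Condition on $\phi-\bar\phi$, and suppose that $\|\phi-\bar\phi\|\le t$. By Taylor's formula, $\bar\phi$ has a density proportional to $\exp(-nU(|z|)+O(nt^2))$. For a large constant $C'$, the conditional probability that $\big||\bar\phi|-1\big|>C't$ is therefore at most $Ce^{-nt^2}$. Taking $t=\eta/(2C'+2)$ gives $p\le Cne^{-c\eta^2/\kappa}$. We choose $\eta=C_1\sqrt\tau$ with $C_1$ large. Then $p\le n^{-2}$, and \eqref{standing} holds if $\tau$ is small.

Given $\phi$, the spins are independent, with densities proportional to $e^{b\langle\phi_x,\sigma_x\rangle}$. Extend $\PP^*$ and $\nu$ to $(\sigma,\phi)$ by this kernel; \eqref{transfer2} remains valid. The conditional mean of the first coordinate $S^1$ is the variable $M$ of Lemma \ref{lem.limit} with $h(t)=f(bt)$. Under $\nu$, each $\sigma_x^1$ has conditional variance $f'(b)+O(\eta)$. By the $L^1$ Berry--Esseen theorem for independent summands \cite{CGS}, the conditional law of $S^1-M$ is within $C+C\eta\sqrt n\le C\eta\sqrt n$ of the law of $\sqrt{nf'(b)}\,Z$. Moreover,
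\[f'(b)+\frac{h'(1)^2}u=\frac{f'(b)}{1-\beta f'(b)},\qquad h(1)=\frac b\beta.\]
With $m=\E_\nu M$, Lemma \ref{lem.limit} now gives $\E_\nu(S^1-m)^2\le Cs_*^2$ and, under $\nu$,
\begin{equation}\label{kac.lin}
d_W\Big(\frac{2\beta}{b\sqrt n}(S^1-m),\ BZ+\frac{\beta}{b^2\sqrt n}Y\Big)\le\frac{C\eta s_*}{\sqrt n}.
\end{equation}

Put $F=\beta^2b^{-2}n^{-3/2}((S^1)^2-m^2)$. We have $m=(nb/\beta)(1+O(\eta))$. We also have $s_*\le C\eta n$, because $s\le\operatorname{Tr}G\le n\eps$. The identity $(S^1)^2-m^2=2m(S^1-m)+(S^1-m)^2$ then shows that $F$ may replace the first variable in \eqref{kac.lin}. Since $\E_\nu F^2\le Cs_*^2/n$ and $\osc F\le C\sqrt n$, \eqref{transfer2} gives the same bound under $\PP^*$. Finally, \eqref{HS} implies $\E^*(|S|^2-(S^1)^2)\le Nn/\beta$. So $W_n-F$ is within $Cn^{-1/2}\le C\eta$ of a constant in $L^1(\PP^*)$. Centering proves \eqref{kac.bound}.

Under the stated growth condition, $\tau\to0$ by \eqref{torus}. If $d\ge4$, then $s^2/n\le CR^{-4}\log L\to0$. If $d\le3$, then $s/\sqrt n\asymp\zeta_L$ and $Y/\sqrt n=\zeta_LR^2L^{-2}Y$. Statements (i)--(iii) follow from \eqref{kac.bound} and \eqref{def.Yd}.
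\end{proof}

\appendix
\section{}\label{sec.app}

We begin with two examples concerning Theorem \ref{thm.main}, and then prove Lemmas \ref{lem.fold}--\ref{lem.limit}.

\begin{remark}\label{rem.sharp}
On a star with couplings $2/\eps$, the leaves are independent given the center, with density at least $e^{-4/\eps}$ relative to the uniform law. If $\eps\log n\ge8$ and $n\to\infty$, the spins become dense in the sphere. So alignment of all spins requires a bound on $\eps\log n$.

Next let $N=2$, and take a fixed cycle of length $n\ge5$ with equal couplings tending to infinity. The configurations that wind once at constant speed are strict local minima of the energy, modulo symmetry. Let $F$ be an invariant function that equals $1$ near them and is supported in a small neighborhood. By Laplace's method, $\Var F/\E\Gamma(F)\to\infty$. So the last term in Theorem \ref{thm.main}(ii) cannot be omitted.
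\end{remark}

We use three standard facts. In the first two, $e^{-H}$ is a probability density on a Euclidean space.
\begin{enumerate}
\item[(F1)] Suppose that $H-|\cdot|^2/4$ is convex, with the value $+\infty$ allowed. Then $\Var F\le2\E|\nabla F|^2$ \cite{BL}, and $\PP(|F-\E F|>t)\le2e^{-t^2/4}$ for $1$-Lipschitz $F$ \cite{Ledoux}.
\item[(F2)] Suppose that $1-\delta\le\nabla^2H\le1+\delta$ with $\delta\le1/2$. Then $e^{-H}$ is the image of the standard Gaussian law under a map $\mathrm{Id}+\Xi$, where $\Xi$ is $\delta$-Lipschitz, and odd if $H$ is even. Indeed, Caffarelli's theorem \cite{Caf,ChP}, applied to the Brenier map and to its inverse, puts the symmetric Jacobian of this map between $(1+\delta)^{-1/2}$ and $(1-\delta)^{-1/2}$.
\item[(F3)] For a Gaussian measure, including Wiener measure, and for $q\ge2$, we have $\|F-\E F\|_{L^q}\le C\sqrt q\,\big\||\nabla F|\big\|_{L^q}$, where $\nabla$ is the Cameron--Martin gradient \cite{Pisier}.
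\end{enumerate}

\begin{proof}[Proof of Lemma \ref{lem.fold}]
In this proof, $\eta\in(0,1)$ is a free parameter. For a function $g$ on $V$, let
\[\cN_\eta(g)=\min\{\cE(g'):\|g-g'\|\le\eta\}.\]
Composing $g$ with a $1$-Lipschitz map does not increase $\cN_\eta$. Call a closed set $\Sigma\subset\Sph$ \emph{tame} if for every $\eta$ there is $c>0$ such that, on all graphs with $\eps\log n\le c$,
\begin{equation}\label{tame}
\PP\big(\sigma\in\Sigma^V,\ \cN_\eta(\sigma)>t\big)\le e^{-ct}\qquad\text{for all }t\ge\eta^2/\eps.
\end{equation}
Closed subsets of tame sets are tame. A constant factor on the right of \eqref{tame} can be absorbed by decreasing $c$, since $t\ge\eta^2/c$. By \eqref{def.eps}, $\max_{x,y}|\sigma_x-\sigma_y|>3\eta$ implies $\cN_\eta(\sigma)>\eta^2/\eps$. It therefore suffices to prove that $\Sph$ is tame.

\smallskip\noindent
\emph{Step 1: the cap $\Sigma_*=\{z\in\Sph:|z-e_1|\le1/10\}$ is tame.}
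Fix $a\ge2$. Condition on $\sigma\in\Sigma_*^V$ and on all coordinates other than $1$ and $a$, and write $\sigma_x^1+i\sigma_x^a=r_xe^{i\theta^a_x}$. The vector $\theta^a$ ranges over a product of symmetric intervals. Its density is proportional to $\exp(\sum K_{xy}r_xr_y\cos(\theta^a_x-\theta^a_y))$, and $r_xr_y\cos(\theta^a_x-\theta^a_y)\ge1/2$ on this product. Thus the density is $e^{-\cE/4}$ times an even log-concave function.

By Pr\'ekopa's theorem, the same holds for the law of $\theta^a-\bar\theta^a$. So (F1) applies to it in the norm $\cE^{1/2}$. By evenness and \eqref{def.eps}, for any fixed $\eta'>0$ we have $\|\theta^a-\bar\theta^a\|\le\eta'$ with probability at least $1/2$, once $\eps\log n$ is small. Hence the $1$-Lipschitz function $\cN_{\eta'}(\theta^a)^{1/2}$ has median zero. By (F1), $\cN_{\eta'}(\theta^a)>t$ has conditional probability at most $Ce^{-ct}$.

Finally, $\sigma_x$ is a $C$-Lipschitz function of $(\theta_x^2,\dots,\theta_x^N)$, and this function extends to $\R^{N-1}$. So $\cN_{C\eta'}(\sigma)\le C\sum_a\cN_{\eta'}(\theta^a)$, and Step 1 follows.

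\smallskip\noindent
\emph{Step 2: a percolation estimate.}
Fix $g:V\to[0,1]$. For a set of open edges, with clusters $\mathcal C$, put
\[\cQ=\sum_{\mathcal C}\cE(g\mathbf 1_{\mathcal C})=\cE(g)+2\sum_{x\not\leftrightarrow y}K_{xy}g_xg_y,\qquad m=\sum_{\mathcal C}\max_{\mathcal C}g^2.\]
The sum over $x\not\leftrightarrow y$ runs over unordered pairs in different clusters. Opening an edge does not increase $\cQ$. If there are at least two clusters, each $g\mathbf 1_{\mathcal C}$ vanishes somewhere, and \eqref{def.eps} gives
\begin{equation}\label{count}
m\le\eps\cQ.
\end{equation}
Open each edge with $g_xg_y>0$ independently, with probability $1-e^{-\eta^2K_{xy}}$. We claim that, if $\eps\log n\le c(\eta)$,
\begin{equation}\label{karger}
\PP(\cQ>t)\le e^{-\eta^2t/48}\qquad\text{for }t\ge\max\{4\cE(g),\eta^2/\eps\}.
\end{equation}

To see this, let these edges open at rates $K_{xy}$ during the time interval $[0,\eta^2]$. Write $g_{xy}=\min\{g_x,g_y\}$ and $\rho=\sum_{x\not\leftrightarrow y}K_{xy}g_{xy}^2$. Since $2g_xg_y\le3g_{xy}^2+(g_x-g_y)^2$, we have $\cQ\le2\cE(g)+3\rho$. As long as $\cQ>t$, there are at least two clusters, and
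\[\rho\ge\frac{\cQ}6\ge\frac{\eps t+m}{12\eps}.\]
Let $\Psi(m)=\eps t\log(1+m/(\eps t))$. Joining two clusters by the edge $\{x,y\}$ lowers $m$ by at least $g_{xy}^2$. By concavity, it lowers $\Psi(m)$ by at least $\Psi'(m)g_{xy}^2$, a number in $[0,1]$. While $\cQ>t$, the drift of $e^{\Psi(m)}$ is therefore at most
\[-\tfrac12\Psi'(m)\rho\,e^{\Psi(m)}\le-\frac t{24}\,e^{\Psi(m)}.\]
Initially $m\le n$, and always $\Psi\ge0$. Consequently, at time $\eta^2$,
\[\PP(\cQ>t)\le\exp\big(\eps t\log(1+n/\eta^2)-\eta^2t/24\big),\]
which proves \eqref{karger}.

\smallskip\noindent
\emph{Step 3: unfolding.}
For a unit vector $w$, let $\cF(z)=z+(|\langle z,w\rangle|-\langle z,w\rangle)w$. This \emph{folding} is $1$-Lipschitz on $\R^N$ and maps the sphere into itself. Suppose that, for some $\delta>0$, the closed $\delta$-neighborhood $\Sigma'$ of $\cF(\Sigma)$ in $\Sph$ is tame. We show that $\Sigma$ is tame.

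Let $\eta\le\delta/8$. Put $\hat\sigma_x=\cF(\sigma_x)$, $h_x=|\langle\sigma_x,w\rangle|$ and $\hat\cN=\cN_\eta(\hat\sigma)$. Note that $\hat\cN\le\cN_\eta(\sigma)$. Given $\hat\sigma$, the signs $\iota_x$ of $\langle\sigma_x,w\rangle$ form an Ising model with couplings $J_{xy}=K_{xy}h_xh_y$. In the Edwards--Sokal coupling, they are independent fair signs on the clusters of a random-cluster configuration. This configuration dominates independent percolation with parameters $\tanh J_{xy}\ge1-e^{-J_{xy}}$ \cite[Chapters 1 and 3]{Grim}.

Let $\hat g$ attain the minimum in $\hat\cN$, and set $g_x=(\langle\hat g_x,w\rangle-2\eta)_+$. Then
\[\cE(g)\le\hat\cN,\qquad h_x-3\eta\le g_x\le(h_x-\eta)_+.\]
In particular, $J_{xy}\ge\eta^2K_{xy}$ if $g_xg_y>0$. So \eqref{karger} holds conditionally on $\hat\sigma$, with $\cQ$ computed from the random clusters. Replacing the $w$-component of $\hat g_x$ by $\iota_xg_x$ gives a function within $4\eta$ of $\sigma$. Since $\iota$ is constant on clusters, $\cE(\iota g)\le2\cQ$. Thus
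\begin{equation}\label{unfold}
\cN_{4\eta}(\sigma)\le\hat\cN+2\cQ.
\end{equation}

Let $\mathcal A=\{\hat\sigma\in\cF(\Sigma)^V\}$ and $t\ge\eta^2/\eps$. Fix $\hat\sigma$ such that $\mathcal A$ holds and $t<\hat\cN\le2t$. By \eqref{karger}, $\cQ\le8t$ with conditional probability at least $1/2$. In that case, \eqref{count} shows that at most $1+8\eps t/\eta^2$ clusters contain a vertex with $h_x>4\eta$. If all these clusters receive the sign $+$, then $\|\sigma-\hat\sigma\|\le8\eta$, so $\sigma\in(\Sigma')^V$. Also $\cN_\eta(\sigma)\ge\hat\cN>t$. Tameness of $\Sigma'$ therefore gives
\[\PP(\mathcal A,\ t<\hat\cN\le2t)\le2^{2+8\eps t/\eta^2}e^{-ct}\le4e^{-ct/2}\]
when $\eps\log n$ is small. We sum this over $t,2t,4t,\dots$ and use \eqref{unfold} and \eqref{karger}:
\[\PP\big(\sigma\in\Sigma^V,\ \cN_{4\eta}(\sigma)>9t\big)\le\PP(\mathcal A,\ \hat\cN>t)+\PP(\hat\cN\le t,\ \cQ>4t)\le Ce^{-c't}.\]
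As $\eta$ is arbitrarily small and $\cN_\eta$ is nonincreasing in $\eta$, the set $\Sigma$ is tame.

\smallskip\noindent
\emph{Step 4: folding the sphere into the cap.}
Choose $\delta>0$ so small that every $z\in\Sph$ with $|z^a|\le\delta z^1$ for all $a\ge2$ satisfies $|z-e_1|<1/20$. Consider the $2(N-1)$ foldings with $w$ proportional to $\delta e_1\pm e_a$. Each of them strictly increases $z^1$ unless it fixes $z$. By compactness, their composition increases $z^1$ by a fixed positive amount on $\{|z-e_1|\ge1/20\}$. Hence some composition $\cF_k\circ\dots\circ\cF_1$, with $k=k(N)$, maps $\Sph$ into $\{|z-e_1|\le1/20\}$.

Let $\Sigma_0=\Sph$, and let $\Sigma_j$ be the closed $j/(20k)$-neighborhood of $\cF_j\circ\dots\circ\cF_1(\Sph)$ in $\Sph$. Then $\Sigma_k\subset\Sigma_*$ is tame, and $\Sigma_j$ contains the closed $1/(20k)$-neighborhood of $\cF_j(\Sigma_{j-1})$. Applying Step 3 $k$ times shows that $\Sigma_0$ is tame.
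\end{proof}

For the remaining lemmas we need the conditional law of one block under $\nu$. With $\delta_0$ the Dirac mass, $\PP^*$ is proportional to $(\bar\phi^1)_+^{N-1}\prod_{a\ge2}\delta_0(\bar\phi^a)\,\PP$. Therefore
\begin{equation}\label{slice}
d\nu\propto\psi_*\,\bar\phi^1\prod_{a\ge2}\delta_0(\bar\phi^a)\ e^{-\cE(\phi)/2}\prod_x\mathfrak m(d\phi_x).
\end{equation}
Fix $a\in\cI$, and fix values of the other blocks with supremum norms at most $\eta$.

\smallskip\noindent
\emph{The case $a\ge2$.} Write $\phi_x^1+i\phi_x^a=r_xe^{i\theta_x}$. The vector $r$ is determined by the other blocks. It satisfies $r_x=1+O(\gamma)$, and it is a $(C\gamma/\eta)$-Lipschitz function of those blocks in the supremum norm. Let $\cH=\{g\in\R^V:\bar g=0\}$ and $\vartheta=\theta-\bar\theta\in\cH$. In \eqref{slice} we have $\bar\phi^1\delta_0(\bar\phi^a)=\delta_0(\arg(\bar\phi^1+i\bar\phi^a))$; this is the reason for the factor $|\bar\phi|^{2-N}$ in $\nu$. Integration over $\bar\theta$ removes this Dirac mass and leaves
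\begin{equation}\label{param}
X_x^a=r_x\sin\theta_x,\qquad\theta_x=\vartheta_x-\alpha,\qquad\alpha=\arg\sum_xr_xe^{i\vartheta_x}.
\end{equation}
Let $\cB=\{\vartheta\in\cH:\|\vartheta\|\le3\eta\}$. On $\cB$, the block $X^a$ is $C$-Lipschitz in $\vartheta$ and $C\eta$-Lipschitz in $r$ for the supremum norms, and $\|X^a\|\le3\|\vartheta\|$. Every configuration with $\psi_*>0$ corresponds to a point of $\cB$, and $\|X^a\|>\eta$ on the boundary of $\cB$.

Define $v$ by $v(0)=v'(0)=0$ and $v''(t)=\cos(\min\{|t|,6\eta\})$, so that $v(t)=1-\cos t$ for $|t|\le6\eta$. Let $\pi$ be the law on $\cH$ with density proportional to $e^{-H_r}$, where
\[H_r(\vartheta)=\sum_{\{x,y\}}K_{xy}r_xr_y\,v(\vartheta_x-\vartheta_y).\]
The function $H_r$ is even, and its Hessian in the norm $\cE^{1/2}$ is $\mathrm{Id}+O(\gamma)$. By (F1) and \eqref{def.eps},
\begin{equation}\label{tail}
\pi(\|\vartheta\|>t)\le2ne^{-t^2/(4\eps)}.
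\end{equation}

\smallskip\noindent
\emph{The case $a=1$ (soft case only).} We use the variable $y=\phi^1\in\R^V$. Put $q_x=\sum_{j\ge2}(X_x^j)^2\le N\eta^2$, so that $X_x^1=(y_x^2+q_x)^{1/2}-1$. Let $\cB=\{y:\|y-1\|\le2\eta\}$. Again $\cB$ contains all configurations with $\psi_*>0$, and $\|X^1\|>\eta$ on its boundary.

For $|t-1|\le2\eta$ set $U_q(t)=U(\sqrt{t^2+q})$ and $k(t)=-\log t$. Extend them to $C^1$ functions on $\R$ with $U_q''=u$ and $k''=0$ outside this interval. Then
\[U_q''=u+O(\eta),\qquad U_q'(1)=O(\eta^2),\qquad|\partial_qU_q'|\le C,\qquad|k'|\le2,\qquad0\le k''\le2.\]
Let $\pi$ have density proportional to $e^{-H_q}$, where
\[H_q(y)=\tfrac12\cE(y)+\sum_xU_{q_x}(y_x)+k(\bar y).\]
In the norm $(\cE(g)+u|g|^2)^{1/2}$, the Hessian of $H_q$ is $\mathrm{Id}+O(\gamma)$, and each coordinate is $C\sqrt\kappa$-Lipschitz. Let $\mu_x=\pi(y_x)-1$. The identity $\pi(\partial H_q/\partial y_x)=0$ and (F1) give
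\[\|(\Delta+u)\mu\|\le C(\eta\|\mu\|+\eta\sqrt\kappa+\eta^2+1/n).\]
By the maximum principle, $\|\mu\|\le C\eta^2$. Hence $\pi(\|y-1\|>\eta/4)\le2ne^{-c\eta^2/\kappa}$.

\smallskip
In both cases, let $\psi_a=\psi(\|X^a\|)$ on $\cB$ and $\psi_a=0$ elsewhere. By \eqref{slice}, the conditional law of the block is described by $\psi_a\pi/\pi(\psi_a)$. The tail bounds and \eqref{standing} give
\begin{equation}\label{cutoff}
\pi(\psi_a<1)\le\kappa^2\le\gamma^2\le1/2.
\end{equation}
So the conditional law has density at most $2$ with respect to both $\pi$ and $\pi_\cB=\pi(\cdot\mid\cB)$. In particular,
\begin{equation}\label{varbox}
\Var_aF\le2\Var_{\pi_\cB}F.
\end{equation}
Since $\cB$ is convex, (F1) applies to $\pi_\cB$.

\begin{proof}[Proof of Lemma \ref{lem.block}]
The first bound follows from \eqref{tail} and $\|X^a\|\le3\|\vartheta\|$.

If $F$ is invariant, the shift $\alpha$ in \eqref{param} does not affect it, and its gradient in $\vartheta$ is $(\mathcal D_x^{1a}F)_x$. By \eqref{varbox} and (F1), $\Var_aF\le4\pi_\cB(\Gamma(F))$. Now sample the other blocks from $\nu$, and then $\vartheta$ from $\pi_\cB$. Since $H_r$ is the true energy on $\cB$, the resulting law has density
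\[\frac{\pi_\cB(\psi_a)\,\mathbf 1_\cB\,|\bar\phi|^{2-N}\prod_{j\ne a}\psi(\|X^j\|)}{\E^*(\psi_*|\bar\phi|^{2-N})}\le\frac C{1-p}\]
with respect to $\PP^*$. As $\Gamma(F)$ is invariant, the second bound follows.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem.weak}]
Change one block $X^j$, $j\ne a$, by $\delta$ in the supremum norm, and mark the new quantities with a prime. Let $\varphi$ be a function of $X^a$ that is $1$-Lipschitz for the supremum norm and vanishes when $\|X^a\|\ge\eta$. Regard it as a function of $\vartheta$ or $y$, extended by zero outside $\cB$. We first prove that
\begin{equation}\label{influence}
|\pi(\varphi)-\pi'(\varphi)|\le C\gamma\delta.
\end{equation}

Let $a\ge2$. We use a sensitivity argument in the spirit of Naddaf and Spencer \cite{NS}. In the Euclidean space $(\cH,\cE)$, solve
\[d\vartheta(t)=-\nabla H_r(\vartheta(t))\,dt+\sqrt2\,d\mathbf B(t),\qquad\vartheta(0)=0.\]
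Let $\vartheta'(t)$ solve the equation for $H_{r'}$ with the same Brownian motion $\mathbf B$. Both solutions are odd functions of $\mathbf B$, so they have mean zero. Their laws converge to $\pi$ and $\pi'$ as $t\to\infty$.

Let $\omega(t)$ and $\omega'(t)$ be their derivatives in a Cameron--Martin direction $\int_0^\cdot e$, where $\int\cE(e(t))\,dt=1$. Then $\dot\omega=-\nabla^2H_r(\vartheta)\omega+\sqrt2e$, and likewise for $\omega'$. The Hessians are at least $1/2$, so $\cE(\omega(t))$ and $\cE(\omega'(t))$ are at most $2$. Moreover,
\[\frac d{dt}(\omega-\omega')=-\nabla^2H_r(\vartheta)(\omega-\omega')-\big(\nabla^2H_r(\vartheta)-\nabla^2H_{r'}(\vartheta')\big)\omega'.\]
The Hessian of $H_r$ is the form $\cE$ with $K_{xy}$ multiplied by $r_xr_yv''(\vartheta_x-\vartheta_y)$. The difference of the two Hessians thus has operator norm at most $C(\|r-r'\|+\|\vartheta-\vartheta'\|)$. By Duhamel's formula and \eqref{def.eps}, the Cameron--Martin gradient of $\vartheta_x(t)-\vartheta'_x(t)$ has length at most
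\[C\sqrt\eps\int_0^te^{-(t-t_1)/2}\big(\|r-r'\|+\|\vartheta(t_1)-\vartheta'(t_1)\|\big)\,dt_1.\]

Let $\Lambda(t)$ be the supremum over $t_1\le t$ of the $L^{2\log n}$ norm of $\|\vartheta(t_1)-\vartheta'(t_1)\|$. It is finite because the drifts are Lipschitz. In this norm, a maximum over $n$ coordinates costs only a constant factor. Therefore (F3) gives
\[\Lambda(t)\le C\sqrt{\eps\log n}\,\big(\|r-r'\|+\Lambda(t)\big).\]
By \eqref{standing}, the last term can be absorbed, and $\Lambda(t)\le C\eta\|r-r'\|$ for all $t$. Use the Lipschitz bounds after \eqref{param} and let $t\to\infty$. The left side of \eqref{influence} is then at most $C\eta\|r-r'\|\le C\gamma\delta$.

Let $a=1$. Run the Langevin equations for $H_q$ and $H_{q'}$ in the standard Euclidean structure of $\R^V$, with the same noise and the same initial point. Put $g=y-y'$. At a vertex with $g_x=\|g\|$ we have $(\Delta g)_x\ge0$, so
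\[\dot g_x\le-(u/2-2/n)\|g\|+C\|q-q'\|.\]
The symmetric bound holds where $g_x=-\|g\|$. Since $1/n\le\eta_0^2$ is small, $\|g\|\le C\|q-q'\|\le C\eta\delta$ at all times. This proves \eqref{influence} for $a=1$.

Now let $F$ be a Lipschitz function of the bloc, and let $l_j(F)$ be its Lipschitz constant in $X^j$ for the supremum norm. Freeze the other blocks, and subtract from $F$ its value at $X^a=0$. The result $F_0$ satisfies $|F_0|\le\eta l_a(F)$. The function $\psi_aF_0$ is $3l_a(F)$-Lipschitz and $\psi_a$ is $(2/\eta)$-Lipschitz. Applying \eqref{influence} to the numerator and denominator of $\pi(\psi_aF_0)/\pi(\psi_a)$, we obtain
\[l_a(\E_aF)=0,\qquad l_j(\E_aF)\le l_j(F)+C\gamma\,l_a(F)\quad(j\ne a).\]
Put $l=\sum_jl_j$. For small $\eta_0$, no $\E_a$ increases $l$. Let $P$ be the product of all the $\E_a$, in any order. Each $l_j$ is reset to zero once during this product, so $l(PF)\le C\gamma\,l(F)$.

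The adjoint $P^*$ in $L^2(\nu)$ is a product of the same kind. So if $F$ is Lipschitz and centered, then $\sup|(P^*P)^kF|\le C(F)(C\gamma)^{2k}$ for all $k$. By the spectral theorem and the density of Lipschitz functions, $P$ has norm at most $C\gamma\le1/2$ on centered functions in $L^2(\nu)$. For centered $F$, a telescoping sum now gives
\[\|F\|_{L^2}\le2\|F-PF\|_{L^2}\le2\sum_a\|F-\E_aF\|_{L^2},\]
which implies \eqref{tensor}. If $F$ depends only on $X^a$, choose the order so that $\E_a$ acts last. Then $PF=\E_aF$, and \eqref{maxcor} follows.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem.limit}]
We start with two conditional variance bounds. Let $a\ge2$, and let $F$ be an even function of $\vartheta$ such that $|\partial_g^2F|\le C\gamma|g|^2$ on $\cB$ for all $g\in\cH$. Write $\partial_k$ for the derivative along the $k$th orthonormal eigenvector of $\Delta$. Each $\partial_kF$ is odd, and so has mean zero under $\pi_\cB$. By \eqref{varbox} and two applications of (F1),
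\begin{equation}\label{second}
\Var_aF\le8\sum_{k,l}\frac{\pi_\cB((\partial_k\partial_lF)^2)}{\lambda_k\lambda_l}\le8\sum_k\frac1{\lambda_k^2}\sum_l\pi_\cB((\partial_k\partial_lF)^2)\le C\gamma^2s^2.
\end{equation}
On $\cB$, \eqref{param} gives, for $g\in\cH$,
\[\partial_g\alpha=\frac{\sum_x(r_x\cos\theta_x-1)g_x}{\sum_xr_x\cos\theta_x}=O\Big(\frac{\gamma|g|}{\sqrt n}\Big),\qquad\alpha=O(\gamma),\qquad\partial_g^2\alpha=O\Big(\frac{|g|^2}n\Big).\]
Hence \eqref{second} applies to $n\alpha^2$. It also applies to $\sum_xk_x(\theta_x)$ whenever the $k_x$ are even and $|k_x''|\le C\gamma$ on $[-6\eta,6\eta]$. For $a=1$, \eqref{varbox} and (F1) give
\begin{equation}\label{first}
\Var_1F\le Cn\max_x\sup_\cB|\partial F/\partial y_x|^2.
\end{equation}

Next we split $M$ into functions of single blocks. Define
\[T_1=\sum_xX_x^1,\qquad T_a=|X^a|^2\quad(a\ge2),\qquad D=M-h'(1)T_1+\frac{h(1)}2\sum_{a\ge2}T_a.\]
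As a function of a block $a\ge2$, the variable $D$ is a constant plus $\sum_xk_x(\theta_x)$, where
\[k_x(t)=\frac{h(|\phi_x|)r_x}{|\phi_x|}\cos t+\frac{h(1)}2r_x^2\sin^2t.\]
The leading terms in $k_x''$ cancel, so $k_x''=O(\gamma)$ on $[-6\eta,6\eta]$. In block $1$ we have $\partial D/\partial y_x=O(\gamma)$. By \eqref{tensor}, \eqref{second} and \eqref{first},
\begin{equation}\label{D}
\Var_\nu D\le C\gamma^2s_*^2.
\end{equation}

We now determine the conditional law of $T_a$. Let $a\ge2$. Since
\[T_a-|\vartheta|^2=\sum_x(r_x^2\sin^2\theta_x-\theta_x^2)+n\alpha^2,\]
\eqref{second} gives $\Var_a(T_a-|\vartheta|^2)\le C\gamma^2s^2$. Use the eigenvectors of $\Delta$, normalized for $\cE$, as coordinates on $\cH$. By (F2), under $\pi$ we can write
\[|\vartheta|^2=\sum_k\lambda_k^{-1}(\xi_k+\Xi_k(\xi))^2,\]
where $\xi$ is a standard Gaussian vector and $\Xi$ is odd and $C\gamma$-Lipschitz. In particular $\E\Xi_k^2\le C\gamma^2$. Put $Y_a=\sum_k\lambda_k^{-1}(\xi_k^2-1)$. The Gaussian Poincar\'e inequality yields
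\[\Var(|\vartheta|^2-Y_a)\le C\sum_k\lambda_k^{-2}\,\E\big(\Xi_k^2+\gamma^2(\xi_k+\Xi_k)^2\big)\le C\gamma^2s^2.\]

For $a=1$, \eqref{first} gives $\Var_1(T_1-\sum_xy_x)\le C\gamma^2n$. The linear form $\sum_xy_x$ has norm $\sqrt{n/u}$ in the dual of $(\cE(g)+u|g|^2)^{1/2}$. By (F2), under $\pi$ it can be coupled with $Y_1=\sqrt{n/u}\,Z$ so that the difference has variance at most $C\gamma^2n$.

By \eqref{cutoff} and the Cauchy--Schwarz inequality, replacing $\pi$ by $\psi_a\pi/\pi(\psi_a)$ changes the law of $|\vartheta|^2$, or of $\sum_xy_x$, by at most $C\gamma s_*$ in $d_W$. Thus, for every $a\in\cI$ and conditionally on any values of the other blocks,
\begin{equation}\label{condlaw}
\Var_aT_a\le Cs_*^2,\qquad d_W(T_a-\E_aT_a,\ Y_a)\le C\gamma s_*.
\end{equation}
Since $T_a$ depends only on $X^a$, \eqref{maxcor} and the law of total variance give
\begin{equation}\label{condmean}
\Var_\nu T_a\le Cs_*^2,\qquad\Var_\nu(\E_aT_a)\le C\gamma^2s_*^2.
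\end{equation}

Finally, take the $Y_a$ independent of each other and of $\phi$. In the sum
\[h'(1)(T_1-\E_\nu T_1)-\frac{h(1)}2\sum_{a\ge2}(T_a-\E_\nu T_a),\]
replace the variables $T_a-\E_\nu T_a$ by the $Y_a$, one at a time. At step $a$ we condition on the other blocks and on the $Y_j$ already inserted, which fixes all other terms. By \eqref{condlaw} and \eqref{condmean}, each replacement costs at most $C\gamma s_*$ in $d_W$. The variable $-\sum_{a\ge2}Y_a$ has the law of $Y$. Together with \eqref{D} and \eqref{condmean}, this proves the lemma.
\end{proof}

\end{document}
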